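# High Multiplicity Scheduling with Switching Costs: the Fixed Case Is PSPACE-Complete for Two Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cyclic lot sizing on one machine. Product $i$ has a constant demand rate $d_i$, a production rate $p_i$ and a holding cost $h_i$, and a change from product $i$ to product $j$ costs $s_{i,j}$. All numbers are written in binary. The question is whether some cyclic schedule without backlog has average cost at most a given bound.

We prove that the Fixed case, in which each day is either idle or yields a full batch, is PSPACE-complete for two products. One product is solved by a known closed formula, so two is best possible. The hard instances consist of eight integers. The result extends to every larger fixed number of products. For the Discrete case, which allows partial batches, it holds for every fixed number of at least four products.

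## 1 Introduction

A high multiplicity scheduling problem describes a long schedule by a few numbers. The natural hope is that such a problem becomes tractable once the number of job types is fixed, or at least that its optimal schedules have short descriptions.

Gabay, Grigoriev, Kreuzen and Oosterwijk [5] pursued this for lot sizing with switching costs. They proved strong NP-hardness when the number of products is part of the input. For the Fixed case with one product, they found the optimal cost in closed form. For two products they studied only the Continuous case, where the machine may switch at any moment.

We show that the Fixed case is already PSPACE-complete for two products. Thus it has no polynomial algorithm unless P = PSPACE. Unless NP = PSPACE, its optimal schedules also have no polynomial-size description from which feasibility and cost can be verified in polynomial time. With two products the order of the lots is forced, and the problem is solvable in pseudo-polynomial time. The hardness therefore comes entirely from the high multiplicity encoding.

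**Related Work.** Brauner et al. [2] give a framework for the complexity of high multiplicity scheduling. Goemans and Rothvoss [8] solve bin packing, and several scheduling problems, in polynomial time for a constant number of types. Grigoriev, Kreuzen and Oosterwijk [9] continue [5] with structural results and approximation algorithms. Gallego and Shaw [6] prove strong NP-hardness for the related economic lot scheduling problem. We know of no earlier hardness result for the model of [5] with a fixed number of products, and of no earlier PSPACE-hardness result for it with any number. Fotakis et al. [4] recently proved that pinwheel scheduling is PSPACE-complete, but that problem is fixed-parameter tractable in the number of tasks [7].

Our proof uses several known ideas. Stockmeyer and Meyer [12] encode truth values by residues modulo primes. Evaluating a formula by a series-parallel network in a grid is standard, see Allender et al. [1]. Nguyen and Pak [10] store a list of numbers in one fraction by prescribing the residues of its convergents. Eisenbrand and Hähnle [3] realize pulse functions as lattice point counts in polygons with many vertices. Splitting a sum of fractional parts along convergents goes back to Ostrowski [11].

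## 2 The Model and Basic Properties

We use the model of [5]. Products $1,\dots,n$ have positive integers $p_i,d_i,h_i$. The switching costs $s_{i,j}$ are nonnegative integers with $s_{i,i}=0$. On each day the machine is set up for one product $i$ and makes some amount of it. In the **Discrete** case this is any amount in $[0,p_i]$. In the **Fixed** case it is either $0$ or a *batch* of $p_i$ units. Changing the setup from $i$ to $j$ overnight costs $s_{i,j}$. In particular, an idle machine keeps its setup for free.

Each day $d_i$ units of product $i$ are consumed. The stock $q_i^t$ at the end of day $t$ must be nonnegative and costs $h_iq_i^t$. A cyclic schedule $S$ of length $C$ chooses initial stocks and an initial setup, and returns to them after $C$ days. Its average cost per day is $\bar c(S)$.

We write LSP(F,$n$) and LSP(D,$n$) for the problems of deciding, in the Fixed and the Discrete case, whether some cyclic schedule has $\bar c(S)\le\Omega$ for a given $\Omega$. We also allow rational costs, since denominators can be cleared.

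**Lemma 1.** *In both cases it suffices to consider integer stocks. Both problems are in PSPACE, and for fixed $n$ they are solvable in pseudo-polynomial time.*

*Proof.* In the Fixed case, all stocks of a product have the same fractional part, which can be subtracted. In the Discrete case, once the setups are chosen, the amounts and stocks solve a minimum cost flow problem with integer data.

A cyclic schedule is now a closed walk on states consisting of an integer stock vector and a setup. If a closed walk has mean cost at most $\Omega$, then so does a simple cycle. At least half of the states of this cycle have total stock at most $2\Omega$. Hence its length satisfies $C\le 2n(2\Omega+1)^n$, and all its stocks are at most $\Omega C$. Such a cycle can be guessed step by step in polynomial space, and NPSPACE = PSPACE. For fixed $n$, a minimum mean cycle computation on these states is pseudo-polynomial. ∎

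From now on stocks are integers. We measure them in days of demand, and call $q_i^t/d_i$ the *cover* of product $i$. Put
$$\beta_i=p_i/d_i,\qquad \gamma_i=\beta_i-1,\qquad w_i=h_ip_i .$$
In the Fixed case, the cover rises by $\gamma_i$ on a day with a batch of $i$, and falls by $1$ on any other day. We write $\{x\}=x-\lfloor x\rfloor$.

**Lemma 2.** *Let $\gcd(p_i,d_i)=1$. In the Fixed case, the holding cost of product $i$ over a cycle of length $C$ is*
$$\tfrac12Ch_i(p_i-1)+w_i\sum\lfloor x\rfloor ,$$
*where $x$ runs over the covers just before the batches of $i$.*

*Proof.* We drop the index $i$. Suppose that a day takes the cover from $x$ to $x'$. Then $x(x-1)/2$ changes by $-x'$ if there is no batch, and by $-x'+\beta x+\beta(\beta-1)/2$ if there is one. The changes sum to zero and there are $C/\beta$ batches. So the holding cost is
$$hd\sum x'=\tfrac12Ch(p-d)+hp\sum_{\text{batches}}x .$$
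The covers before consecutive batches differ by $\beta$ modulo $1$, and the number $Cd/p$ of batches is a multiple of $d$. Hence their fractional parts have mean $(d-1)/(2d)$, and contribute $Ch(d-1)/2$. ∎

The first term is $C$ times the single product optimum of [5]. The second is the price of sharing the machine.

## 3 Fixed Case with Two Products

This section proves the main result.

**Theorem 1.** *LSP(F,2) is PSPACE-complete under polynomial-time many-one reductions, even if $s_{1,2}=s_{2,1}$.*

We first express the cost of a schedule through the covers left over when production of a product resumes. We then build an instance whose costs act on three scales. On the largest scale, the sum of the two leftover covers is forced to count down like a clock. On the middle scale, each tick leaves a choice between two lot sizes, so a schedule traces a lattice path. On the smallest scale, rounding effects in the holding costs charge this path for the obstacles it meets.

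**Rounds.** Assume $\gcd(p_i,d_i)=1$ and $\beta_i>1$, and let $s=s_{1,2}+s_{2,1}$. An *$i$-period* starts with a batch of $i$ whose preceding batch is of the other product. It ends just before the next batch of the other product. A cyclic schedule splits into *rounds*, indexed cyclically. Round $j$ consists of

- a 2-period with $\ell_j$ days and $\kappa_j$ batches, at whose start product 2 has cover $y_j$, followed by
- a 1-period with $\ell'_j$ days and $\kappa'_j$ batches, at whose start product 1 has cover $x_j$.

These numbers satisfy
$$y_{j+1}=y_j+\kappa_j\beta_2-\ell_j-\ell'_j,\qquad x_{j+1}=x_j+\kappa'_j\beta_1-\ell'_j-\ell_{j+1}.\tag{1}$$
Define $G_i(z)=\sum_{v\ge1}\max(0,\lfloor z-v\gamma_i\rfloor)$. This function is nondecreasing, vanishes for $z<\gamma_i+1$, and satisfies
$$G_i(z+1)-G_i(z)=\lfloor z/\gamma_i\rfloor\qquad(z\ge0).\tag{2}$$
Write the bound as $\Omega=\lambda+\sum_{i=1,2}h_i(p_i-1)/2$, and put
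$$F_i(x,\ell)=w_i\big(G_i(x+\ell)-G_i(x)\big)-\lambda\ell .$$

**Lemma 3.** *Every cyclic schedule satisfies*
$$C(\bar c(S)-\Omega)\ \ge\ \sum_j\big(s+F_1(x_j,\ell_j)+F_2(y_{j+1},\ell'_j)\big).\tag{3}$$
*Conversely, suppose that cyclic sequences satisfy (1), with integers $1\le\kappa_j\le\ell_j$ and $1\le\kappa'_j\le\ell'_j$, and with $x_j\in[0,1)\cap\frac1{d_1}\mathbb Z$ and $y_j\in[0,1)\cap\frac1{d_2}\mathbb Z$. Then some cyclic schedule has these rounds and satisfies (3) with equality.*

*Proof.* Consider a period with $\ell$ days and $\kappa$ batches, in which the cover of its product goes from $x$ to $z=x+\kappa\beta-\ell$. The cover before the $v$-th last batch is nonnegative and at least $z-v\gamma$. So the integer parts of these covers sum to at least
$$G(z)-G(z-\kappa\gamma)\ge G(z)-G(x).$$
The 1-period of round $j$ ends with cover $x_{j+1}+\ell_{j+1}$, and its 2-period ends with cover $y_{j+1}+\ell'_j$. Switching costs at least $s$ per round. Summing and applying Lemma 2 gives (3).

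For the converse, start the $v$-th last batch of each period $\min(\ell-v,\lfloor x+(\kappa-v)\beta\rfloor)$ days after the period begins. These offsets decrease strictly in $v$, from at most $\ell-1$ down to $0$. The cover before that batch is $\max(z-v\gamma,\{z-v\gamma\})\ge0$, so the schedule is feasible. Since $G(x)=0$, all the estimates above are tight if we switch only between periods. ∎

**Staircases and Sawtooth Sums.** Let $R$ and $M$ be positive integers. A *point* is a pair of integers $(t,Y)$ with $0\le Y\le t\le2R$. A *staircase* is a sequence of points $(t,Y_t)$, $t=0,\dots,2R$, with $Y_{t+1}-Y_t\in\{0,1\}$. An *obstacle* is a set
$$\{(t,Y):\ \mu\le(\xi t+\xi'Y)\bmod M\le\mu'\},$$
given by integers $0\le\xi,\xi'<M$ and $0\le\mu\le\mu'<M$. A staircase is *free* if it meets no obstacle.

Deciding the truth of a quantified Boolean formula is PSPACE-complete [12]. Appendix A translates this problem into one about staircases.

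**Lemma 4.** *From a quantified Boolean formula $\Phi$ one can compute in polynomial time $R$, $M$ and a list of $N\ge1$ obstacles with the following properties. If $\Phi$ is true, some free staircase ends at $(2R,R)$. If $\Phi$ is false, no staircase is free. Moreover, $R$ can be made larger than any given constant.*

All constants in $O(\cdot)$ are absolute, and we take $R$ large compared with them. Let
$$\psi(y)=\{y\}-\tfrac12,\qquad B(y)=\tfrac12(\{y\}^2-\{y\}).$$
The function $B$ is a continuous periodic primitive of $\psi$. It is $\frac12$-Lipschitz and takes values in $[-\frac18,0]$. The next lemma, proved in Appendix B, lets us store all obstacles in a single fraction.

**Lemma 5.** *Let $a\ge E\ge2$ be integers. For $j=1,\dots,N'$, let $\sigma_j=\pm1$, $r_j\in\mathbb Z$ and $\varphi_j\in\mathbb Q$. One can compute in polynomial time coprime integers $0<P<Q$ and an integer $0\le k_0<Q$ such that $E\mid Q$, $Q\ge a^2$, and for all $x\in\frac1E\mathbb Z$,*
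$$\sum_{v=1}^{k_0}\psi(x-vP/Q)=a\sum_{j=1}^{N'}\sigma_j\big(B(r_jx)-B(r_jx-\varphi_j)\big)+O(N'E).$$

Fix $\Phi$ and the output of Lemma 4. Define
$$L=2R+1,\quad Z=8RM,\quad m=8ML+2,\quad A=m(ZL+R)+1,\quad E=mA/2,$$
$$u=1/A,\qquad \varepsilon=1/E,\qquad \eta=2/(mL),\qquad g=(ZL+R)u .$$
Note that $m^2L\le E$. Since $mR+1=L(Z+1)$, we have $A=L(mZ+Z+1)$. Therefore
$$mg=1-u,\qquad 2g+\varepsilon=2/m,\qquad \eta-2Zu=\varepsilon(Z+1).\tag{4}$$
The numbers $u,g,\eta$ are integer multiples of $\varepsilon$. The number $g+\varepsilon=\varepsilon(A+1)/2$ has reduced denominator $E$, because $(A+1)/2$ is coprime to both $A$ and $m/2$.

A point $(t,Y)$ will be represented by the covers
$$x(t,Y)=(Zt+Y)u,\qquad y(t,Y)=\eta t-x(t,Y).$$
By (4) both are nonnegative. Their sum $\eta t$ is less than $2/m$. Let $V(t,Y)$ be the number of obstacles containing $(t,Y)$, and put $a=NE^3$ and $\Delta=a/(2M)$.

**Lemma 6.** *One can compute in polynomial time $P,Q,k_0$ as in Lemma 5, and a rational $U_0=O(Q)$, such that the function*
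$$U(x)=\frac x2-\sum_{v=1}^{k_0}\psi(x-vP/Q)\qquad(0\le x<1)$$
*satisfies $|U|\le Q$ and, at every point,*
$$U(x(t,Y))=U_0+\Delta V(t,Y)+O(NE).$$

*Proof.* For an obstacle $(\xi,\xi',\mu,\mu')$, let $r=\lceil A(\xi'/M+\xi/(MZ))\rceil$. Since $M\mid Z$, modulo $1$ the number $r\,x(t,Y)$ exceeds $(\xi t+\xi'Y)/M$ by an amount between $0$ and
$$\frac{\xi Y}{MZ}+x(t,Y)\le\frac1{2M}.$$
Let $(\varphi_1,\dots,\varphi_4)=(\mu-\frac12,\ \mu,\ \mu'+\frac12,\ \mu'+1)/M$. Consider the trapezoid function of period $1$ that rises with slope $1$ on $[\varphi_1,\varphi_2]$, equals $1/(2M)$ on $[\varphi_2,\varphi_3]$, falls with slope $-1$ on $[\varphi_3,\varphi_4]$, and vanishes on $[\varphi_4,\varphi_1+1]$. Its value at $r\,x(t,Y)$ is $1/(2M)$ if the point is in the obstacle, and $0$ otherwise.

Up to a computable constant, the trapezoid equals $\sum_j\sigma_jB(\cdot-\varphi_j)$ with $\sigma=(-1,1,1,-1)$. Indeed, both functions are continuous, periodic and piecewise linear, with the same jumps in slope.

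Apply Lemma 5 to these $4N$ triples $(\sigma_j,r,\varphi_j)$. The terms $B(rx)$ cancel within each obstacle, which gives the formula. The bound $|U|\le Q$ follows from $k_0<Q$. Finally $U_0=O(Q)$, since $\Delta N$ and $NE$ are at most $a^2\le Q$. ∎

The ratio $\Delta/(LNE)=E^2/(2ML)$ is large. So any error $O(LNE)$ below is at most $\Delta/4$ in absolute value.

**The Instance.** Unless stated otherwise, congruences are modulo $1$. The number $g+\varepsilon$ generates $\varepsilon\mathbb Z$ modulo $1$, and $P/Q$ generates $\frac1Q\mathbb Z\supseteq\varepsilon\mathbb Z$. So we can compute integers $K_0$, $\alpha\in[1,Q]$ and $D\in[Q^3,Q^3+Q)$ with
$$K_0(g+\varepsilon)\equiv Zu-\eta,\qquad \alpha P/Q\equiv g,\qquad DP/Q\equiv\varepsilon(K_0+Z+1).$$
Put
$$\beta_1=Q^{30}+P/Q,\qquad \beta_2=\alpha\beta_1+\varepsilon,\qquad K=DE\beta_1-(Z+1).$$
The rates are given by writing $\beta_i=p_i/d_i$ in lowest terms. Thus $d_1=Q$, and $d_2=E$ because $\beta_2\equiv g+\varepsilon$. The number $K$ is an integer congruent to $K_0$ modulo $E$.

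Let $e$ be an integer, $\kappa=K+e$ and $\kappa'=\alpha\kappa+D$. Then
$$\kappa'\beta_1-\kappa\beta_2=D\beta_1-\varepsilon\kappa=\varepsilon(Z+1-e).\tag{5}$$
Also $\kappa\beta_2\equiv Zu-\eta+e(g+\varepsilon)$. With (4) and (5) this gives
$$\kappa'\beta_1\equiv eg-Zu,\qquad \kappa'\beta_1+\kappa\beta_2\equiv 2e/m-\eta .\tag{6}$$

Next choose $k\in[Q^7,Q^7+Q)$ congruent to $k_0$ modulo $Q$, and put
$$\lambda=k-\tfrac12,\qquad \ell^*=\lceil k\gamma_1\rceil,\qquad z^*=(K+m/2)\beta_2-\ell^*,\qquad \Theta=Q^9,$$
$$w_1=1,\qquad w_2=\frac{2\lambda\gamma_2}{2z^*-\gamma_2-1+\varepsilon},\qquad c=\frac{w_2\gamma_2}2 .$$
This defines $h_i=w_i/p_i$ and $\Omega$. Up to factors that tend to $1$ as $Q$ grows, $K$ equals $Q^{33}E$, $w_2$ equals $\lambda/K$, and $c$ equals $Q^4\alpha/(2E)$. Hence
$$w_2\le Q^{-26},\qquad c\ge Q^3/4,\qquad cm^2L\le cE\le Q^5.\tag{7}$$

It remains to choose $s$. Let $f_i(z)=w_iG_i(z)-\lambda z$. The next lemma describes these two functions near their minima. Its proof is a calculation, given in Appendix C.

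**Lemma 7.** *One can compute in polynomial time rationals $\Gamma_1,\Gamma_2$ with the following properties.*

*(a) For $x\in[0,1)\cap\frac1Q\mathbb Z$ we have $f_1(\ell^*+x)=\Gamma_1+U(x)$, and for all integers $\ell\ge0$,*
$$f_1(\ell+x)\ge\Gamma_1+U(x)+\tfrac12|\ell-\ell^*|-1 .$$

*(b) For $0\le z\in\varepsilon\mathbb Z$ and $\zeta=(z-z^*)/\gamma_2$ we have $f_2(z)\ge\Gamma_2+c(\zeta^2-1)$. If $\zeta=\nu+O(\Theta/\gamma_2)$ for an integer $\nu=O(\Theta)$, then $f_2(z)=\Gamma_2+c\nu^2+O(1)$.*

Define
$$\Lambda=\lambda LR\eta+c\Big((L-1)\frac{m^2}4+\Big(\frac m2-1\Big)^2\Big)+LU_0,\qquad \tau=\frac{\Lambda+\Delta/2}{L},$$
and let $s=-\Gamma_1-\Gamma_2-\tau$ and $s_{1,2}=s_{2,1}=s/2$. By (7), $\tau\le\lambda/m+O(Q^5)\le\lambda/2$. Applying Lemma 7 to $f_1(\lfloor\gamma_1\rfloor)=-\lambda\lfloor\gamma_1\rfloor$ and $f_2(0)=0$ gives $\Gamma_1\le-\lambda\lfloor\gamma_1\rfloor+Q+1$ and $\Gamma_2\le c$. So $s>0$. The whole instance is computed in polynomial time.

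**The Charge of a Round.** Write $\hat x=\min(x,\Theta)$. We define the *charge* of round $j$ as
$$T_j=\tfrac\lambda2(\hat x_j+\hat y_j+\hat x_{j+1}+\hat y_{j+1})+H_j+H'_j,$$
where
$$H_j=F_1(x_j,\ell_j)-\lambda\hat x_j-\Gamma_1,\qquad H'_j=F_2(y_{j+1},\ell'_j)-\lambda\hat y_{j+1}-\Gamma_2 .$$
The right-hand side of (3) then equals $\sum_j(T_j-\tau)$.

If $x\le\Theta+1$, then $G_i(x)=0$ and so $F_i(x,\ell)-\lambda x=f_i(x+\ell)$. By (2), $F_i(x+1,\ell)\ge F_i(x,\ell)$. Hence a cover above $\Theta$ can be lowered by an integer into $(\Theta,\Theta+1]$ without increasing $F_i$. Lemma 7 now shows that, in every round of every schedule,
$$H_j\ge-Q-1\ge-c,\qquad H'_j\ge-c,\qquad T_j-\tau\ge-\lambda.\tag{8}$$
Put $W_j=x_j+y_j$ and $e_j=\kappa_j-K$.

**Lemma 8.** *If $\Phi$ is true, some cyclic schedule has $C(\bar c(S)-\Omega)\le-\Delta/4$.*

*Proof.* Take a free staircase with $Y_{2R}=R$. The schedule has $L$ rounds and runs through the staircase backwards. For $j=1,\dots,L$, let $x_j$ and $y_j$ represent the point $(L-j,Y_{L-j})$. Let $e_j=m(Y_{L-j}-Y_{L-j-1})$ for $j<L$, and $e_L=1$. Then
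$$x_{j+1}-x_j\equiv e_jg-Zu,\qquad W_{j+1}-W_j\equiv 2e_j/m-\eta .\tag{9}$$
For $j<L$ this follows from $mg\equiv-u$. For $j=L$, the two differences are $(2RZ+R)u=g-Zu$ and $(L-1)\eta=2/m-\eta$.

Set
$$\kappa_j=K+e_j,\quad \kappa'_j=\alpha\kappa_j+D,\quad \ell_j=\ell^*,\quad \ell'_j=y_j-y_{j+1}+\kappa_j\beta_2-\ell^*.$$
By (6) and (9), $\ell'_j$ is an integer. The first equation in (1) holds by definition. By (5), the second is equivalent to
$$(x_{j+1}-x_j)-(y_{j+1}-y_j)=\varepsilon(Z+1-e_j).$$
This holds modulo $1$ by (5), (6) and (9). It holds exactly, because both sides have absolute value below $\frac12$.

The batches fit into their periods. Indeed $\kappa_j\le3Q^4\beta_1\le\ell^*/2$. Also $\ell'_j\ge\kappa_j\beta_2/2$ and $\kappa'_j\le\kappa_j\beta_2/\beta_1+1$, so $\kappa'_j\le\ell'_j/2$. Lemma 3 therefore gives a schedule with equality in (3).

Lemma 7 gives $H_j=U(x_j)$. For $z=y_{j+1}+\ell'_j$ we have $\zeta=e_j-m/2+O(m/\gamma_2)$, so $H'_j=c(e_j-m/2)^2+O(1)$. Moreover $\sum_jW_j=LR\eta$. As the staircase is free, Lemma 6 yields
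$$\sum_jT_j=\Lambda+O(LNE)\le L\tau-\Delta/4 .\qquad∎$$

**Arbitrary Schedules.** Call round $j$ *expensive* if $T_j>\Theta$. Call it *regular* if neither round $j$ nor round $j+1$ is expensive. Regular rounds obey the same arithmetic as the rounds just constructed.

**Lemma 9.** *Every regular round $j$ satisfies (9) and*
$$T_j\ge\tfrac\lambda2(W_j+W_{j+1})+c(e_j-m/2)^2+U(\{x_j\})-O(1).\tag{10}$$

*Proof.* By (8), each of the three parts of $T_j$ is at most $2\Theta$. So $x_j,y_j,x_{j+1},y_{j+1}<\Theta$, and the truncation has no effect. Thus $H_j=f_1(x_j+\ell_j)-\Gamma_1$. Lemma 7(a) gives $H_j\ge U(\{x_j\})-1$ and $\ell_j=\ell^*+O(\Theta)$. In the same way $\ell_{j+1}=\ell^*+O(\Theta)$.

By (1), $H'_j=f_2(z)-\Gamma_2$ with $z=y_j+\kappa_j\beta_2-\ell_j$. For this $z$,
$$\zeta=(e_j-m/2)(1+1/\gamma_2)+O(\Theta/\gamma_2).$$
The first part of Lemma 7(b) gives $\zeta=O(\Theta)$, and so $e_j=O(\Theta)$. The second part then gives $H'_j=c(e_j-m/2)^2+O(1)$. This proves (10).

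Subtracting the equations in (1), we get
$$\kappa'_j\beta_1-\kappa_j\beta_2=(x_{j+1}-x_j)-(y_{j+1}-y_j)+\ell_{j+1}-\ell_j=O(\Theta).$$
Comparing with (5) shows that $(\kappa'_j-\alpha\kappa_j-D)\beta_1=O(\Theta)$. Since $\beta_1>Q^{30}$, we have $\kappa'_j=\alpha\kappa_j+D$. Now (9) follows from (1) and (6). ∎

The *level* of round $j$ is $\lfloor W_j/\eta\rfloor\bmod L$. Both $1$ and $2/m$ are multiples of $L\eta$. So by (9), the level drops by one modulo $L$ after each regular round. A *block* is a sequence of $L$ consecutive regular rounds with levels $L-1,\dots,0$.

**Lemma 10.** *If $\Phi$ is false, every block has total charge greater than $L\tau=\Lambda+\Delta/2$.*

*Proof.* Number the rounds of the block $1,\dots,L$. The levels imply
$$W_j\ge(L-j)\eta\quad(1\le j\le L),\qquad W_{L+1}\ge(L-1)\eta .\tag{11}$$
So the first terms in (10) sum to at least $\lambda LR\eta$.

Suppose that one inequality in (11) is strict. Both its sides lie in $\frac1Q\mathbb Z$, so this sum increases by at least $\lambda/(2Q)\ge Q^6/4$. The other terms in (10) sum to at least $-O(LQ)$. By (7), $\Lambda+\Delta\le\lambda LR\eta+O(Q^5)$, and the claim follows.

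So assume equality throughout (11). Then $x_1,\dots,x_{L+1}\in[0,2/m)$ and $x_L=0$. The second congruence in (9) gives
$$e_j\equiv0\pmod{m/2}\quad(j<L),\qquad e_L\equiv1\pmod{m/2}.$$
The values $m/2$ and $m/2+1$ cannot occur. For them $e_jg-Zu$ is within $1/m$ of $\frac12$, whereas $|x_{j+1}-x_j|<2/m$, contrary to (9). It follows that $(e_L-m/2)^2\ge(m/2-1)^2$. For $j<L$ it follows that $(e_j-m/2)^2\ge m^2/4$, with equality only if $e_j\in\{0,m\}$.

If $e_j\notin\{0,m\}$ for some $j<L$, the total charge is at least $\Lambda+c-O(LQ)$. This exceeds $\Lambda+\Delta$, since $c\ge Q^3/4$ and $L,\Delta\le Q$.

Otherwise, put $Y_0=0$ and $Y_t=Y_{t-1}+e_{L-t}/m$ for $t=1,\dots,2R$. This is a staircase. Starting from $x_L=0$, the first congruence in (9) gives $x_{L-t}\equiv x(t,Y_t)$. Both numbers lie in $[0,1)$, so they are equal. Since $\Phi$ is false, the staircase meets an obstacle. By Lemma 6 and (10), the total charge is at least $\Lambda+\Delta-O(LNE)\ge\Lambda+3\Delta/4$. ∎

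*Proof of Theorem 1.* Membership is Lemma 1. If $\Phi$ is true, Lemma 8 gives a schedule with $\bar c(S)\le\Omega$. Let $\Phi$ be false and let $S$ be any cyclic schedule. By (3) it suffices to show that $\sum_j(T_j-\tau)>0$. Distinct blocks are disjoint, and each contributes a positive amount by Lemma 10.

If no round is expensive, the level drops by one modulo $L$ in every round. Then the rounds split into blocks and we are done.

Otherwise, every round that is not regular is expensive or directly precedes an expensive round. There are at most as many maximal runs of regular rounds as there are expensive rounds. Each run has at most $2(L-1)$ rounds outside blocks. So outside the blocks there are fewer than $2L$ other rounds per expensive round. By (8), the rounds outside the blocks contribute at least $\Theta-(2L+1)\lambda>0$ per expensive round. ∎

## 4 More Products and the Discrete Case

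The idle days of the schedule in Lemma 8 can be filled with further products. When all of them are filled, partial batches become impossible.

**Theorem 2.** *LSP(F,$n$) is PSPACE-complete for every fixed $n\ge2$, and LSP(D,$n$) is PSPACE-complete for every fixed $n\ge4$. This holds even for symmetric switching costs that satisfy the triangle inequality.*

*Proof.* By Lemma 1 and Theorem 1, only hardness for $n\ge3$ remains. The schedule of Lemma 8 has length $C^*=(LK+mR+1)\beta_2$. Its 1-periods and 2-periods contain
$$I_1=C^*-L\ell^*-C^*/\beta_1\qquad\text{and}\qquad I_2=L\ell^*-C^*/\beta_2$$
idle days, respectively. The construction of that schedule works for any staircase ending at $(2R,R)$, free or not. So these numbers are integers whatever the truth value of $\Phi$, and $I_1,I_2\ge L$. We may assume $L\ge n$.

Add products $3,\dots,n$ with $p_i=C^*$ and $h_i=\Delta/(8n(C^*)^3)$. If $n\ge4$, let $d_4=I_2$. Give the other new products positive integer demand rates that sum to $I_1$. Product 2 and, if present, product 4 form one group, and the remaining products form another. Switching is free within a group and costs $s/2$ between the groups.

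Let $\Phi$ be true. Fill the idle days of the schedule in Lemma 8 with $d_i$ batches of each new product $i$, using product 4 in the 2-periods and the others in the 1-periods. No switching cost is added. With initial stock $C^*d_i$, the stock of product $i$ stays in $[0,2(C^*)^2]$. The added holding cost per cycle is at most $\Delta/4$, so the average cost is at most $\Omega$.

Conversely, take a Fixed schedule of average cost at most $\Omega$. Replace each day on which the machine is set up for a new product by an idle day, set up for the old product of the same group. This gives a two-product schedule of no greater cost, so $\Phi$ is true.

Finally, for $n\ge4$ we have $\sum_id_i/p_i=1$. Every cyclic Discrete schedule must then make a full batch on every day, so it is a Fixed schedule. ∎

Together with the single product formula of [5], this classifies the Fixed case for every number of products. The results concern exact optimization. They leave open LSP(D,2) and LSP(D,3), and say nothing about the Continuous case.

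## A Staircases (Proof for Lemma 4)

Symbols introduced in an appendix are local to it.

**From Formulas to Walks.** Let $\Phi$ be a closed prenex formula with $k$ quantifiers, and let $J=2\cdot3^k$. We construct a set $X(\Phi)$ of integer pairs $(j,\rho)$, all with $|\rho|\le\min(j,J-j)$ and $\rho\equiv j\pmod 2$. A *walk* is a sequence $(j,\rho_j)$, $j=0,\dots,J$, with $|\rho_{j+1}-\rho_j|=1$. The set will contain a walk if and only if $\Phi$ is true.

For $k=0$, the set consists of $(0,0)$ and $(2,0)$, together with $(1,1)$ if $\Phi$ is true. For $k>0$, let $J'=J/3$, and let $X_0,X_1$ be the sets for the two values of the outermost variable. If this variable is universal, take
$$X_0\ \cup\ \big(X_1+(J',0)\big)\ \cup\ \big(X_1+(2J',0)\big).$$
A walk must traverse all three copies. If it is existential, take
$$\big(X_0+(J',J')\big)\ \cup\ \big(X_1+(J',-J')\big)\ \cup\ \{(j,\pm j),\,(J-j,\pm j):0\le j\le J'\}.$$
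Here $\rho\ne0$ for $0<j<J$, so a walk traverses exactly one of the two copies. The claimed properties follow by induction.

The set $X(\Phi)$ always contains $(0,0)$ and $(J,0)$. Testing membership therefore needs at most one recursive call, and takes polynomial time. Call a pair $(j,r)$ *open* if $(j,r-2j-1)\in X(\Phi)$.

**A Circuit on Residues.** Take two disjoint sets of odd primes, each with product greater than $4J+3$. By the Chinese remainder theorem, we can build in polynomial time a circuit of fan-in at most two that tests whether $(j,r)$ is open, for $0\le j,r\le4J+3$. Its inputs are the bits "$j\equiv b\pmod p$" for $p$ in the first set and "$r\equiv b\pmod p$" for $p$ in the second, for all $0\le b<p$.

Give each gate its own further odd prime, and let $W$ be the product of the gate primes. All primes can be chosen of polynomial magnitude. An integer $w$ assigns the value true to a gate if the prime of that gate divides $w$. We say that $w$ *certifies* $(j,r)$ if all gates receive their correct values and the output gate is true. A certified pair is open, and every open pair is certified by some $w\in[1,W]$.

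The consistency of a gate with its inputs depends on at most three primes. So the triples $(j,r,w)$ that fail to certify form a union of polynomially many sets
$$j\equiv b_1\ (\mathrm{mod}\ P_1),\qquad r\equiv b_2\ (\mathrm{mod}\ P_2),\qquad w\equiv b_3\ (\mathrm{mod}\ P_3),\tag{12}$$
where $P_1,P_2,P_3$ are odd and pairwise coprime.

**Walls.** Let $H\ge8(W+J+1)$ be a power of two of polynomial bit length, and let $R=H(2J+1)+H/2$. Enlarging $H$ makes $R$ exceed any given constant. For a point $(t,Y)$, write $Y=Hr+w$ with $0\le w<H$, and put $\chi=t+r$. *Wall $j$* consists of the points with $\chi=4Hj+2H$.

All points have $r\le4J+3$ and $\chi<4HJ+4H$, so only walls $0,\dots,J$ occur. Every staircase starts before wall $0$ and ends beyond wall $J$. We forbid

1. the points with $\chi\equiv2H+1\pmod{4H}$ and $w=0$;
2. the points on walls with $w=0$ or $w>W$;
3. the points on a wall $j$ at which $w$ does not certify $(j,r)$.

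By (12), the forbidden points form a union of polynomially many sets
$$\chi\equiv b\ (\mathrm{mod}\ 4HP_1),\qquad r\equiv b_2\ (\mathrm{mod}\ P_2),\qquad w\in\mathcal A,$$
where $\mathcal A\subseteq[0,H)$ is an arithmetic progression with difference $P_3$. For the first two kinds of points, $P_1=P_2=P_3=1$.

We show that each such set is a union of at most two obstacles. Choose $o$ with $o\equiv1\pmod{4HP_1}$ and $o\equiv0\pmod{P_2}$. The two congruences then say that $r+ot\equiv b'\pmod{4HP_1P_2}$ for a suitable $b'$. Since $Y+Hot=H(r+ot)+w$, the set is described by
$$Y+Hot\in Hb'+\mathcal A\pmod{4H^2P_1P_2}.$$
Multiplying by the inverse of $P_3$ turns the right-hand side into a cyclic interval, which is a union of at most two intervals.

Finally, let $M$ be the product of all the moduli. An obstacle with modulus $M'$ is converted to modulus $M$ by multiplying its coefficients and endpoints by $M/M'$.

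**Correctness.** Suppose that some staircase is free. In each step $\chi$ grows by $1$, or it grows by $2$ and the new point has $w=0$. Rule 1 therefore prevents the staircase from skipping a wall. It meets wall $j$ in a point with $(j,r_j)$ open and $1\le w_j\le W$.

Let $\delta=r_{j+1}-r_j$. Between walls $j$ and $j+1$, the coordinate $t$ grows by $4H-\delta$, and $Y$ grows by $H\delta+w_{j+1}-w_j$. Hence $0\le\delta\le4$. By the parity condition on $X(\Phi)$, $\delta$ is odd. So $\rho_j=r_j-2j-1$ is a walk in $X(\Phi)$, and $\Phi$ is true.

Conversely, take a walk in $X(\Phi)$. Put $r_j=\rho_j+2j+1$, so that $r_0=1$, $r_J=2J+1$ and $r_{j+1}-r_j\in\{1,3\}$. Choose certificates $w_j\in[1,W]$, and consider the points
$$(0,0),\qquad(4Hj+2H-r_j,\ Hr_j+w_j)\quad(j=0,\dots,J),\qquad(2R,R).$$
From each of them to the next, the increase in $Y$ lies between $0$ and the increase in $t$. So some staircase passes through all of them. Since $\chi$ increases strictly, this staircase meets the walls only in the chosen points. Directly after a wall it has $1\le w\le W+1$. Hence it is free. ∎

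## B Sawtooth Sums (Proof for Lemma 5)

**The Fraction.** For each $j$ choose $i_j\in\{3j-2,3j-1\}$ with $(-1)^{i_j}=\sigma_j$, and let $I=3N'+1$. We construct a continued fraction $P/Q=[0;a_1,\dots,a_I]$ with $a\le a_i<a+E$. Its convergents $P_i/Q_i$ satisfy $Q_{-1}=0$, $Q_0=1$ and $Q_{i+1}=a_{i+1}Q_i+Q_{i-1}$.

Modulo $E$, we require $Q_{i_j}\equiv r_j$, $Q_I\equiv0$, and $Q_i\equiv1$ for all other $i\ge0$. This can be achieved one index at a time. If $Q_i\equiv1$, the choice of $a_{i+1}$ gives $Q_{i+1}$ any desired residue. If $i=i_j$, then both neighbours of $i$ are to have residue $1$, and we take $a_{i+1}\equiv0$. Thus $E\mid Q$ and $Q\ge a^I\ge a^2$.

Let $\theta_i=Q_iP/Q-P_i$ and $\delta_i=Q_i|\theta_i|$. For $i<I$, it is standard that $\theta_i$ has sign $(-1)^i$ and that $a_{i+1}\le1/\delta_i\le a_{i+1}+2$.

Put $b_j=\lfloor a\{\sigma_j\varphi_j\}\rfloor\le a-1$. Define $v_1=0$, $v_{j+1}=v_j+b_jQ_{i_j}$ and $k_0=v_{N'+1}$. If $v_j<Q_{i_j}$, then $v_{j+1}<aQ_{i_j}\le Q_{i_j+1}$. By induction, $v_j<Q_{i_j}$ for all $j\le N'$, and $k_0<Q$.

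**The Sum.** It suffices to show that the terms with $v_j<v\le v_{j+1}$ sum to
$$a\sigma_j\big(B(r_jx)-B(r_jx-\varphi_j)\big)+O(E).\tag{13}$$
Fix $j$, and write $p,q,\theta,\delta,\sigma,b$ for $P_{i_j},Q_{i_j},\theta_{i_j},\delta_{i_j},\sigma_j,b_j$. Note that $q\theta=\sigma\delta$ and $b\delta\le1$.

Since $\gcd(p,q)=1$, Hermite's identity gives, for all real $y$,
$$\sum_{v=1}^q\psi(y-vp/q)=\psi(qy),\qquad\sum_{v=1}^q\lfloor y-vp/q\rfloor=\lfloor qy\rfloor+\text{const}.$$
Replacing $p/q$ by $P/Q$ moves each argument by at most $|\theta|$. As the floor function is monotone, it follows that
$$\Big|\sum_{v=1}^q\psi(y-vP/Q)-\psi(qy)\Big|\le\delta+\lfloor qy+\delta\rfloor-\lfloor qy-\delta\rfloor .\tag{14}$$

Apply this with $y=x-(v_j+tq)P/Q$ for $t=0,\dots,b-1$. Modulo $1$ we have $qy\equiv y'-\sigma t\delta$, where $y'=r_jx-v_j\theta$. Here we used $x\in\frac1E\mathbb Z$ and $q\equiv r_j\pmod E$. The numbers $y'-\sigma t\delta$ are $\delta$ apart and lie in an interval of length at most $1$. So the errors in (14) sum to $O(1)$.

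The function $\psi$ has bounded variation on a period. Hence the terms with $v_j<v\le v_{j+1}$ sum to
$$\sum_{t=0}^{b-1}\psi(y'-\sigma t\delta)+O(1)=\frac1\delta\int_0^{b\delta}\psi(y'-\sigma z)\,dz+O(1)=\frac\sigma\delta\big(B(y')-B(y'-\sigma b\delta)\big)+O(1).$$
Now $1/\delta=a+O(E)$ and $|v_j\theta|\le\delta\le1/a$. Also $\sigma b\delta\equiv\varphi_j+O(E/a)$ modulo $1$. Since $B$ is bounded and Lipschitz, (13) follows. All numbers in the construction have polynomial bit length. ∎

## C Holding Costs (Proof for Lemma 7)

**Part (a).** For $x\in[0,1)$, the number $\ell^*+x-v\gamma_1$ is nonnegative exactly when $v\le k$. Using $\lfloor y\rfloor=y-\frac12-\psi(y)$ and $\lambda=k-\frac12$, we get
$$f_1(\ell^*+x)=\frac{\ell^*-k-\gamma_1k(k+1)}2+\frac x2-\sum_{v=1}^k\psi(x-vP/Q).$$
For $x\in\frac1Q\mathbb Z$, any $Q$ consecutive terms of the last sum add up to $-\frac12$. So $f_1(\ell^*+x)=\Gamma_1+U(x)$ with
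$$\Gamma_1=\frac{\ell^*-k-\gamma_1k(k+1)}2+\frac{k-k_0}{2Q}.$$
By (2),
$$f_1(\ell+1+x)-f_1(\ell+x)=\lfloor(\ell+x)/\gamma_1\rfloor-k+\tfrac12 .$$
This is at least $\frac12$ for $\ell\ge\ell^*$, at most $\frac12$ for $\ell=\ell^*-1$, and at most $-\frac12$ for $\ell\le\ell^*-2$. Summing these differences gives the inequality.

**Part (b).** Let $b=\lfloor z/\gamma_2\rfloor$. Then $G_2(z)=\sum_{v=1}^b(z-v\gamma_2)-\sum_{v=1}^b\{z-v\gamma_2\}$. The first sum equals
$$\frac{z^2}{2\gamma_2}-\frac z2-\gamma_2B(z/\gamma_2).$$
The number $\gamma_2$ has reduced denominator $E$, and $z\in\varepsilon\mathbb Z$. So any $E$ consecutive terms of the second sum have mean $(1-\varepsilon)/2$, and that sum is $z(1-\varepsilon)/(2\gamma_2)+O(E)$. By the choice of $w_2$,
$$f_2(z)=\frac{w_2}{2\gamma_2}(z^2-2zz^*)-2cB(z/\gamma_2)+O(w_2E).$$
With $\Gamma_2=-c(z^*/\gamma_2)^2-2cB(z^*/\gamma_2)$, and using (7), this becomes
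$$f_2(z)=\Gamma_2+c\zeta^2-2c\big(B(z^*/\gamma_2+\zeta)-B(z^*/\gamma_2)\big)+O(1).$$
The term with $B$ has absolute value at most $c/4$, which gives the lower bound.

Now let $\zeta=\nu+O(\Theta/\gamma_2)$ for an integer $\nu=O(\Theta)$. Since $B$ is periodic and Lipschitz, the term with $B$ is $O(c\Theta/\gamma_2)$. Also $c\zeta^2=c\nu^2+O(c\Theta^2/\gamma_2)$. By (7), $c\Theta^2/\gamma_2=w_2\Theta^2/2\le1$, so both errors are $O(1)$. ∎
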